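# The Exact Posterior of Continuous-Time Gaussian Process Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian process (GP) prior on the vector field of an ordinary differential equation leads to a posterior that is usually regarded as intractable. Multistep and gradient matching methods replace it by GP regression along the observed trajectory. We determine the true posterior and its relation to this regression. For every GP prior with continuously differentiable sample paths, we prove that the vector field is exactly Gaussian given a continuous, noise-free trajectory segment. Its covariance is the limiting regression covariance. Its mean, however, need not be the limiting regression mean. For smooth priors with independent components, under a density condition that holds almost surely for squared-exponential and Matérn kernels, the regression converges to the true posterior reweighted by the square root of the Jacobian determinant of the flow. Consistent multistep GPs of every order have this same limit if their jitter vanishes slowly enough. The discrepancy is almost surely nonzero for Matérn priors of smoothness $\nu>2$ in dimension at least two. In a solvable example, it makes the regression report a damped system as undamped. One explicit divergence term removes it.

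## 1 Introduction

Consider an unknown vector field $f:\mathbb R^d\to\mathbb R^d$ and the solution of

$$\dot\gamma(t)=f(\gamma(t)),\qquad \gamma(0)=x_0,\qquad t\in[0,T].\tag{1}$$

A Bayesian treatment places a GP prior on $f$ and conditions on measurements of $\gamma$. Since $\gamma$ depends nonlinearly on $f$, the posterior is usually approximated.

Ensinger et al. (2023) observed that a multistep integrator turns (1) into linear equations for $f$, on which a GP can be conditioned in closed form. This is exact inference for a discretized regression model. One would hope that it becomes exact inference for (1) as the step size shrinks or the order grows.

This hope raises a question that involves no integrator: what is the law of $f$ given the whole curve $\gamma$? The fields that produce a given curve form the affine space $\{f: f\circ\gamma=\dot\gamma\}$, which suggests ordinary Gaussian conditioning. But this space typically has probability zero, and it is selected by $f$ itself. Such conditioning can destroy Gaussianity. For example, a standard normal vector in the plane, given the line through the origin that contains it, has density proportional to $|r|e^{-r^2/2}$ on that line.

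We show that Gaussianity survives in (1), although ordinary conditioning can give the wrong mean. All statements concern the Bayesian model in which $f$ is drawn from the prior. Our contributions are

- a proof that the posterior given a trajectory is a GP, for every Gaussian prior with $C^1$ sample paths (Theorem 1);
- formulas for its mean and for the likelihood ratio between prior means, for smooth priors with independent components under a density condition (Theorem 2);
- under the same assumptions, the limit of multistep GPs with slowly vanishing jitter, and a correction that makes them converge to the true posterior (Theorem 3); and
- a proof that the correction is almost surely nonzero for Matérn priors with $\nu>2$ and $d\ge2$ (Theorem 4), and an example in which omitting it causes inconsistency.

## 2 Technical Background

### 2.1 Gaussian Process Regression

Throughout, $f\sim\mathcal{GP}(f_0,k)$ has $C^1$ sample paths. The kernel $k$ is matrix valued, and $H$ is its reproducing kernel Hilbert space. Let $L=L^2([0,T];\mathbb R^d)$. For a $C^1$ curve $\gamma$, define

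$$R:H\to L,\quad Rg=g\circ\gamma,\qquad A=R^*R,\qquad K=RR^*,\qquad y=\dot\gamma-f_0\circ\gamma .$$

Thus $K$ is the integral operator with kernel $k(\gamma(t),\gamma(s))$.

**Regression along a curve:** Treat $\gamma$ as a fixed design and $\dot\gamma$ as an observation of $f\circ\gamma$ in white noise of intensity $\varepsilon>0$. GP regression then returns

$$\mu_\varepsilon=f_0+R^*(K+\varepsilon)^{-1}y,\qquad k_\varepsilon(\cdot,z)=P_\varepsilon k(\cdot,z),\qquad P_\varepsilon=\varepsilon(A+\varepsilon)^{-1}.\tag{2}$$

As $\varepsilon\to0$, $P_\varepsilon$ converges strongly to the orthogonal projection $P$ onto $\{g\in H:g\circ\gamma=0\}$. Hence $k_\varepsilon$ converges to

$$k_\gamma(\cdot,z)=Pk(\cdot,z),$$

the usual covariance after observing $f$ on a fixed curve.

### 2.2 Numerical Integration

Let $0=t_0<\dots<t_N=T$ have steps $h_n=t_{n+1}-t_n\in[h/C,h]$. An $M$-step method has coefficients $a_{jn},b_{jn}$ for $0\le j\le M$ and $0\le n\le N-M$. We require only consistency and boundedness. After rescaling each equation, this means

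$$\sum_j a_{jn}=0,\qquad \sum_j a_{jn}t_{n+j}=\sum_j b_{jn}=h_n,\qquad |a_{jn}|\le C,\qquad |b_{jn}|\le Ch.\tag{3}$$

Here $M$ and $C$ stay fixed as $h\to0$. Adams and backward differentiation methods of any fixed order qualify.

**Multistep GP:** Given approximate states $\hat x_n$, Ensinger et al. (2023) condition the prior on

$$\sum_j a_{jn}\hat x_{n+j}=\sum_j b_{jn}f(\hat x_{n+j})+\xi_n,\qquad \xi_n\sim\mathcal N(0,\lambda_nI)\text{ independent},\tag{4}$$

with the inputs treated as fixed. We denote the resulting mean and covariance by $\hat\mu$ and $\hat k$, and call $\lambda_n$ the jitter.

## 3 Method

**Main idea and setup:** We compare the regression (2) with the true posterior by Gaussian integration by parts. Perturbing $f$ moves the design $\gamma$, and this motion produces a trace term. Because a perturbation affects the trajectory only at later times, the limit of this term is the same for fields that share a trajectory. It therefore shifts the posterior without changing its shape.

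We fix $x_0$ and $T$. Let $\mathcal E$ be the event that the solution of (1) exists on $[0,T]$. Proofs are in Appendix B.

### 3.1 The Exact Posterior

**Theorem 1 (Exact posterior).** *Let $f\sim\mathcal{GP}(f_0,k)$ have $C^1$ sample paths. Almost surely on $\mathcal E$, the conditional law of $f$ given $\gamma$ is a Gaussian process*

$$f\mid\gamma\ \sim\ \mathcal{GP}(m_\gamma,k_\gamma),$$

*where $m_\gamma=\mathbb E[f\mid\gamma]$.*

No stationarity, independence of components or nondegeneracy is assumed. The theorem thus covers Hamiltonian systems and gradient flows of $C^2$ Gaussian energies. Time-dependent fields are included by adding time as a state, and several trajectories by stacking copies of the system.

Suppose the data depend on $f$ only through $\gamma$, as finitely many noisy and irregularly timed states do. Their posterior is then the mixture

$$\int\mathcal{GP}(m_\gamma,k_\gamma)\,\mathbb P(d\gamma\mid\text{data}).$$

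### 3.2 The Divergence Correction

To compute $m_\gamma$, we use the common model with one GP per output dimension.

**Assumption A.** The components $f_j$ are independent. Each kernel $k_j$ has continuous derivatives up to order two in each of its two arguments.

Let $H_j$ be the space of $k_j$. Let $\mathcal D\subset\mathcal E$ be the event that $\{g\circ\gamma:g\in H_j\}$ is dense in $L^2[0,T]$ for every $j$ with $k_j\not\equiv0$. Known components, such as the position equation of a mechanical system, are allowed through $k_j\equiv0$. Theorem 4 shows that $\mathcal D$ holds almost surely on $\mathcal E$ for standard kernels.

The key quantity is the logarithmic volume change along the trajectory,

$$\Theta=\int_0^T\operatorname{div}f(\gamma(t))\,dt=\log\det D\Phi_T(x_0),$$

where $\Phi$ is the flow of $f$. Given $\gamma$, it is a linear functional of $f$. Put $c_\gamma(z)=\operatorname{cov}(f(z),\Theta\mid\gamma)$ and $v_\gamma=\operatorname{var}(\Theta\mid\gamma)$. By Theorem 1,

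$$c_{\gamma,j}(z)=\int_0^T\partial_{x_j}k_{\gamma,j}(x,z)\big|_{x=\gamma(t)}\,dt,\qquad v_\gamma=\|c_\gamma\|_H^2 .\tag{5}$$

**Theorem 2 (Divergence correction).** *Under Assumption A, the following limits hold in probability on $\mathcal D$.*

*(i) For every $z\in\mathbb R^d$,*

$$m_\gamma(z)=\lim_{\varepsilon\to0}\mu_\varepsilon(z)-\tfrac12c_\gamma(z).\tag{6}$$

*(ii) For $g\in H$, the log-likelihood ratio of $\gamma$ between the prior means $f_0+g$ and $f_0$ is*

$$\lim_{\varepsilon\to0}\big\langle Rg,(K+\varepsilon)^{-1}(y-\tfrac12Rg)\big\rangle_L-\frac12\int_0^T\operatorname{div}(Pg)(\gamma(t))\,dt.\tag{7}$$

**Interpretation:** Reweighting a Gaussian law by $e^{\Theta/2}$ shifts its mean by $c_\gamma/2$. The limit of the regression is therefore the law

$$\mathcal{GP}(m_\gamma+\tfrac12c_\gamma,\,k_\gamma)(df)\ \propto\ \sqrt{\det D\Phi_T(x_0)}\ \ \mathbb P(df\mid\gamma).\tag{8}$$

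It overestimates the posterior mean of $\Theta$ by $v_\gamma/2$. Its Kullback–Leibler divergence from the true posterior is $v_\gamma/8$.

The first term in (7) is the log-ratio of the regression's marginal likelihoods. Hence the usual training objective for a prior mean needs a correction as well.

### 3.3 Multistep Methods and Noisy Data

Let $\Delta=\max_n|\hat x_n-\gamma(t_n)|$ be the error of the inputs. The discrete version of (5) is

$$\hat c_j(z)=\sum_{n=0}^{N-1}h_n\,\partial_{x_j}\hat k_j(x,z)\big|_{x=\hat x_n}.$$

It can be computed from the factorized kernel matrix that (4) already requires.

**Theorem 3 (Multistep limit).**

*(i) Suppose Assumption A and (3) hold, and let $\lambda_n=\varepsilon h_n$. Let $h,\varepsilon\to0$ with $(h+\Delta/h)\,\varepsilon^{-3/2}\to0$ in probability. Then, pointwise and in probability on $\mathcal D$,*

$$\hat k\to k_\gamma,\qquad \hat\mu\to m_\gamma+\tfrac12c_\gamma,\qquad \hat\mu-\tfrac12\hat c\to m_\gamma .$$

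*(ii) In the setting of Theorem 1, let $(s_i)$ be a fixed dense sequence in $[0,T]$. Observe $\gamma(s_i)+\zeta_i$, with i.i.d. centered Gaussian noise independent of $f$. Almost surely on $\mathcal E$, the true posterior given the first $n$ observations converges weakly to $\mathcal{GP}(m_\gamma,k_\gamma)$.*

The limit in (i) does not depend on the order of the integrator. For exact states on a regular grid, the condition reads $h^{5/3}\ll\lambda\ll h$.

In (ii), local averages of the observations estimate $\gamma$ uniformly consistently. Using them as inputs, with $h$ and $\varepsilon$ decreasing slowly enough, meets the condition in (i). Under the assumptions of (i), the closed-form process $\mathcal{GP}(\hat\mu-\hat c/2,\hat k)$ then has the same limit as the true Bayesian posterior, even at a fixed noise level.

## 4 Related Work

Heinonen et al. (2018) and Hegde et al. (2022) treat the posterior of GP dynamics by optimization and variational inference. Gradient matching regresses on estimated velocities (Heinonen and d'Alché-Buc 2014; Ye and Guo 2023; Guo 2026). The closest work is Ensinger et al. (2023), who bound the error of (4) for a fixed field in $H$. Schötz (2024) gives frequentist rates for related estimators. These works do not identify the true posterior. Ridderbusch et al. (2023) stress the dependence between field and state when propagating uncertainty.

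Analogues of Theorem 1 are known in three settings:

- In discrete time, one conditions step by step. This underlies GP state-space inference (Frigola et al. 2013) and the conditioning technique of Bolthausen (2014).
- For diffusions with nondegenerate noise, Girsanov's formula gives a Gaussian posterior for the drift (Papaspiliopoulos et al. 2012).
- For local sets of the Gaussian free field (Schramm and Sheffield 2013), one conditions on the field in an infinitesimal neighborhood of a random set.

Equation (1) has no first step and no driving noise, and its trajectory need not reveal transversal derivatives of $f$. We know of no earlier version of Theorem 1 for this setting.

The factor $\frac12$ is related to the correction of Wong and Zakai (1965), the divergence in the Onsager–Machlup functional (Dürr and Bach 1978), and the sensitivity of diffusion estimators to smoothing (Diehl, Friz and Mai 2016). Here it arises for differentiable trajectories of a noise-free equation. Our proof borrows two ideas from Malliavin calculus. Pathwise and Skorokhod integrals differ by a trace (Nualart and Zakai 1989), and quasi-nilpotence can replace adaptedness (Zakai and Zeitouni 1992; Üstünel and Zakai 1995).

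## 5 Examples

### 5.1 Standard Kernels

A kernel is *universal* if its space is dense in the continuous functions on every compact set. Squared-exponential and Matérn kernels are universal.

**Theorem 4 (Nondegeneracy).** *Suppose Assumption A holds.*

*(i) If all $k_j$ are universal, then $\mathcal D$ holds almost surely on $\mathcal E$.*

*(ii) If $d\ge2$, $f_0=0$, and all $k_j$ are Matérn kernels of smoothness $\nu>2$, then $v_\gamma>0$ almost surely on $\mathcal E$.*

For the Matérn priors in (ii), the uncorrected limit (8) thus almost surely differs from the true posterior.

### 5.2 A System with Unknown Damping

The following example shows that the error can dominate the posterior uncertainty. Let $x_0=0$ and

$$\dot x_1=1,\qquad \dot x_2=\theta x_2+\beta(x_1).$$

Here $\theta\sim\mathcal N(0,1)$, and $\beta$ is an independent twice-integrated Brownian motion with $\beta(0)=\beta'(0)=0$. Assumption A and $\mathcal D$ hold, and $\theta=f_2(0,1)$.

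The third derivative $Z$ of $x_2$ determines the trajectory and solves $dZ=\theta Z\,dt+d\beta''$ with $Z_0=0$. With $I_T=\int_0^TZ_t^2\,dt$, the classical Girsanov and Itô formulas give

$$\theta\mid\gamma\sim\mathcal N\Big(\frac{Z_T^2-T}{2(1+I_T)},\ \frac1{1+I_T}\Big).$$

Since $\Theta=\theta T$, Theorem 2 shows that the regression converges instead to

$$\mathcal N\Big(\frac{Z_T^2}{2(1+I_T)},\ \frac1{1+I_T}\Big).$$

This holds for every true value of $\theta$, because the corresponding laws of $\gamma$ are mutually equivalent.

The regression mean is never negative. For $\theta<0$ and $T\to\infty$, we have $I_T/T\to1/(2|\theta|)$, while $Z_T$ stays tight. The true posterior concentrates at $\theta$, but the regression limit concentrates at $0$. It reports the damped system as undamped, with vanishing uncertainty.

## 6 Conclusion and Future Work

Every GP prior with $C^1$ sample paths is conjugate to the observation of a trajectory. For the standard priors with independent components, regression along the trajectory finds the right covariance, and subtracting $c_\gamma/2$ gives the right mean.

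Several questions are left open. We prove no convergence rates, and Theorem 3 does not cover zero or rapidly vanishing jitter. For analytic kernels, we do not determine whether $c_\gamma$ is nonzero. For dependent components, Theorem 1 holds, but we have not reduced the trace in Lemma 1 to a formula like (6).

## Appendix A: Mathematical Details

### A.1 Standard Tools

Let $w$ be a centered Gaussian element of a separable Banach space $B$ whose Cameron–Martin space $H$ is dense in $B$. Let $W(\ell)$, $\ell\in H$, be the associated isonormal process. We use the following facts (Bogachev 1998; Nualart 2006, Ch. 1; Simon 2005).

**(F1)** The embedding $H\subset B$ is compact, and $\|w\|_B$ has all exponential moments. For an orthonormal basis $(g_i)$ of $H$, almost surely $w=\sum_iW(g_i)g_i$ in $B$. The law of $w+g$, for $g\in H$, has density $\exp(W(g)-\|g\|_H^2/2)$ with respect to that of $w$.

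**(F2)** Projections of Borel sets in products of Polish spaces are universally measurable. A universally measurable set is null if it meets every line in a fixed direction $g\in H\setminus\{0\}$ in a countable set. The latter follows from Fubini's theorem.

**(F3)** A $C^1$ map from $B$ to $\mathbb R$ or $H$ belongs to the Sobolev space $\mathbb D^{1,2}$ if it and its derivative are $O(e^{C\|w\|_B})$. Its Malliavin derivative $\nabla$ is the derivative along $H$. For scalar $F\in\mathbb D^{1,2}$, $H$-valued $u\in\mathbb D^{1,2}$ and $\ell\in H$, the Skorokhod integral $\delta$ satisfies

$$\mathbb E[F\delta(u)]=\mathbb E[\nabla_uF],\qquad \delta(F\ell)=FW(\ell)-\nabla_\ell F,$$

$$\mathbb E[\delta(u)^2]=\mathbb E\|u\|_H^2+\mathbb E\operatorname{tr}(\nabla u\,\nabla u).\tag{9}$$

**(F4)** Write $\|\cdot\|_2$ and $\|\cdot\|_1$ for the Hilbert–Schmidt and trace norms. For Hilbert–Schmidt operators, $\|XY\|_1\le\|X\|_2\|Y\|_2$ and $\operatorname{tr}XY=\operatorname{tr}YX$. If bounded operators $S_n$ converge strongly to $S$, then $S_nX\to SX$ in either norm in which $X$ is finite. A trace-class operator with spectral radius zero has trace zero (Lidskii's theorem).

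### A.2 Localization and Notation

It suffices to prove Theorems 1, 2 and 3(i) for fields supported in a fixed ball. Indeed, multiply $f$ by a smooth compactly supported function equal to one on $\{|x|<r\}$. The product is again a GP, and Assumption A is preserved. The event $\{\sup_t|\gamma(t)|<r\}$ is determined by the trajectory. It is the same event for both fields, and their trajectories agree on it. For $|z|<r$, the quantities in the theorems then involve only the fields and kernels inside this ball. Finally, let $r\to\infty$.

Accordingly, write $f=f_0+w$, and let $B$ be the closure of $H$ in the $C^1$ norm. Choose $\kappa$ with $\sup|g|+\sup\|Dg\|\le\kappa\|g\|_H$ for $g\in H$. The operator $R$ extends to $B$, and $Rw=y$. On $H$ it satisfies $\|R\|_2^2\le d\kappa^2T$.

For a field $q$, let $[Dq]$ denote multiplication by $Dq(\gamma(t))$ on $L$. Let $V=V_f$ map $\varphi\in L$ to the solution of

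$$\dot\eta=[Df]\eta+\varphi,\qquad\eta(0)=0.$$

This is a Volterra operator with kernel bounded by $e^{T\sup\|Df\|}$. By (F1), both $\|V\|_2$ and $\|V\|_{L\to C[0,T]}$ have all moments. The map $f\mapsto\gamma$ is $C^1$, and its derivative is $VR$.

Let $L_\gamma$ be the closure of $RH$ in $L$, which also equals the closure of $RB$. Let $\Pi$ be the orthogonal projection onto $L_\gamma$, and put $S_\varepsilon=K(K+\varepsilon)^{-1}$. For a fixed $\ell\in H$, put

$$u_\varepsilon=P_\varepsilon\ell,\qquad u=P\ell,\qquad\alpha_\varepsilon=\varepsilon^{-1}Ru_\varepsilon .$$

Then $\ell-u_\varepsilon=R^*\alpha_\varepsilon$. The spectral theorem gives, for every $\gamma$,

$$u_\varepsilon\to u,\qquad S_\varepsilon\to\Pi\text{ strongly},\qquad\|RP_\varepsilon\|\le\tfrac12\sqrt\varepsilon,\qquad\sqrt\varepsilon\,\|\alpha_\varepsilon\|_L\to0.\tag{10}$$

For the last limit, $\varepsilon\|\alpha_\varepsilon\|_L^2$ is the integral of $\varepsilon\lambda/(\lambda+\varepsilon)^2\le1/4$ against the spectral measure of $A$ at $\ell$. In particular, $\sqrt\varepsilon\|\alpha_\varepsilon\|_L\le\|\ell\|_H/2$.

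Finally, define

$$\rho_\varepsilon(\ell)=\langle\ell,\mu_\varepsilon-f_0\rangle_H=\langle\alpha_\varepsilon,y\rangle_L,\qquad\tau_\varepsilon(\ell)=\operatorname{tr}\big(S_\varepsilon[Du_\varepsilon]V_f\big).$$

The first quantity depends only on $\gamma$. The second also depends on $Df$, through $V_f$.

## Appendix B: Proofs

### B.1 Integration by Parts

**Lemma 1.** *For each $\ell\in H$, the variables $\rho_\varepsilon(\ell)-\tau_\varepsilon(\ell)$ converge in $L^2(\mathbb P)$ to a limit $m(\ell)$. Moreover, $\mathbb E[W(\ell)-m(\ell)\mid\gamma]=0$.*

*Proof.* **Derivative of $u_\varepsilon$:** By (F1), the derivatives of functions in the unit ball of $H$ are equicontinuous. Hence $\gamma\mapsto R$ is $C^1$ in operator norm. Its derivative in direction $\eta$ is $g\mapsto[Dg]\eta$.

Define $C_\varepsilon:L\to H$ by

$$\langle C_\varepsilon\eta,g\rangle_H=\langle\alpha_\varepsilon,[Dg]\eta\rangle_L .$$

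Each coordinate of $Dg(\gamma(t))^{\mathsf T}\alpha_\varepsilon(t)$ is a functional of $g$ with norm at most $\kappa|\alpha_\varepsilon(t)|$. Therefore $\|C_\varepsilon\|_2\le\sqrt d\,\kappa\|\alpha_\varepsilon\|_L$.

Differentiating $(R^*R+\varepsilon)u_\varepsilon=\varepsilon\ell$ gives

$$\nabla u_\varepsilon=-U_\varepsilon VR,\qquad U_\varepsilon=P_\varepsilon C_\varepsilon+(A+\varepsilon)^{-1}R^*[Du_\varepsilon].$$

For fixed $\varepsilon$, the norm of $U_\varepsilon$ has a deterministic bound. Thus $u_\varepsilon\in\mathbb D^{1,2}$ by (F3), and $\nabla u_\varepsilon$ is trace class by (F4).

Moving $R$ to the left gives the operator

$$X_\varepsilon:=RU_\varepsilon V=RP_\varepsilon C_\varepsilon V+S_\varepsilon[Du_\varepsilon]V$$

on $L$. By (10), its first term satisfies

$$\|RP_\varepsilon C_\varepsilon V\|_1\le\tfrac12\sqrt d\,\kappa\,\sqrt\varepsilon\|\alpha_\varepsilon\|_L\|V\|_2\to0 .$$

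By (F4), its second term converges to $\Pi[Du]V$ in Hilbert–Schmidt norm. Both norms are bounded by a constant times $\|\ell\|_H\|V\|_2$. Dominated convergence gives

$$\mathbb E\|X_\varepsilon-\Pi[Du]V\|_2^2\to0,\qquad \mathbb E|\operatorname{tr}X_\varepsilon-\tau_\varepsilon(\ell)|^2\to0.\tag{11}$$

**The Skorokhod integral:** Project $\ell-u_\varepsilon=R^*\alpha_\varepsilon$ onto the first $n$ basis vectors $g_i$. By (F3), the Skorokhod integral of this projection is

$$\Big\langle\alpha_\varepsilon,R\sum_{i\le n}W(g_i)g_i\Big\rangle_L-\sum_{i\le n}\langle U_\varepsilon VRg_i,g_i\rangle_H .$$

The projections converge in $\mathbb D^{1,2}$, so their integrals converge in $L^2(\mathbb P)$ by (9). By (F1) and (F4), the displayed expression converges almost surely to $\langle\alpha_\varepsilon,Rw\rangle_L-\operatorname{tr}X_\varepsilon$. Hence

$$\delta(u_\varepsilon)=W(\ell)-\rho_\varepsilon(\ell)+\operatorname{tr}X_\varepsilon.\tag{12}$$

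**Convergence:** Apply (9) to $u_\varepsilon-u_{\varepsilon'}$ and use cyclicity of the trace:

$$\mathbb E\big(\delta(u_\varepsilon)-\delta(u_{\varepsilon'})\big)^2=\mathbb E\|u_\varepsilon-u_{\varepsilon'}\|_H^2+\mathbb E\operatorname{tr}\big((X_\varepsilon-X_{\varepsilon'})^2\big).$$

The last term is at most $\mathbb E\|X_\varepsilon-X_{\varepsilon'}\|_2^2$. By (10) and (11), $\delta(u_\varepsilon)$ is Cauchy in $L^2(\mathbb P)$. Equations (11) and (12) now give the limit $m(\ell)$, and $\delta(u_\varepsilon)\to W(\ell)-m(\ell)$.

**Orthogonality:** Let $F$ be a bounded $C^1$ function, with bounded derivative, of finitely many values of $\gamma$. Then

$$|\mathbb E[F\delta(u_\varepsilon)]|=|\mathbb E[\nabla_{u_\varepsilon}F]|\le C_F\,\mathbb E\sup_t|(VRu_\varepsilon)(t)|=O(\sqrt\varepsilon).$$

Such $F$ are dense in $L^2(\sigma(\gamma))$, which proves the last claim. ∎

### B.2 The Limit Depends Only on the Trajectory

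**Lemma 2.** *Almost every $f$ has the following property. For all $q\in B$ with $q\circ\gamma=0$, the operator $[Dq]V_f$ maps $L_\gamma$ into itself.*

*Proof.* Fix a nonzero $g$ from a countable dense subset of $H$. Call $f$ *bad* if there are $q\in B$ and $\psi\in L$ with

$$Rq=0,\qquad\psi\perp RB,\qquad\langle\psi,[Dq]V_fRg\rangle_L\ne0.\tag{13}$$

It suffices to show that the bad set is null. It is the projection of a Borel set. By (F2), we need only show that each line $\{f+rg:r\in\mathbb R\}$ contains countably many bad fields.

Suppose uncountably many $r$ are bad, and choose witnesses $(q_r,\psi_r)$. Write $R_r$ for the operator $R$ of the field $f+rg$. The uncountable set $\{(r,\psi_r)\}$ lies in the separable space $\mathbb R\times L$, so one of its points is not isolated. Thus there are bad values $r$ and $r_n\ne r$ with $r_n\to r$ and $\psi_{r_n}\to\psi_r$.

Since $\psi_{r_n}\perp R_{r_n}B$ and $R_rq_r=0$,

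$$0=\Big\langle\psi_{r_n},\frac{R_{r_n}q_r-R_rq_r}{r_n-r}\Big\rangle_L\ \longrightarrow\ \langle\psi_r,[Dq_r]V_{f+rg}R_rg\rangle_L .$$

This contradicts (13). ∎

**Lemma 3.** *For every $\ell\in H$, we have $m(\ell)=\mathbb E[W(\ell)\mid\gamma]$.*

*Proof.* By Lemma 1, it suffices to show that $m(\ell)$ is almost surely a function of $\gamma$. Choose a sequence $\varepsilon\to0$ and a Borel set $\Omega_0$ of full measure on which the convergence in Lemma 1 is pointwise and Lemma 2 holds.

Let $f,\tilde f\in\Omega_0$ have the same trajectory. Then $q=f-\tilde f$ belongs to $B$ and vanishes on it. The two fields share $\rho_\varepsilon$, $S_\varepsilon$ and $u_\varepsilon$. Subtracting their linearized equations gives

$$V_f-V_{\tilde f}=V_f[Dq]V_{\tilde f},$$

which is trace class. By (F4), the difference of their values of $\tau_\varepsilon(\ell)$ converges to

$$\operatorname{tr}(\Pi Y),\qquad Y=\big([Du]V_f\big)\big([Dq]V_{\tilde f}\big).$$

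Both $u$ and $q$ vanish on $\gamma$, so Lemma 2 gives $YL_\gamma\subset L_\gamma$. Consequently $\operatorname{tr}(\Pi Y)$ is the trace of the restriction of $Y$ to $L_\gamma$.

As a Volterra operator with bounded kernel, $Y$ has spectral radius zero. So does its restriction, whose trace therefore vanishes by Lidskii's theorem. Hence $m(\ell)$ takes the same value at $f$ and $\tilde f$.

Now draw $f$ and $\tilde f$ conditionally independently given $\gamma$. Almost surely, both lie in $\Omega_0$ and have trajectory $\gamma$. Thus $\operatorname{var}(m(\ell)\mid\gamma)=0$. ∎

### B.3 Proof of Theorem 1

For $g\in H$, let $\mathbb P^g$ be the prior with mean $f_0+g$. It is equivalent to $\mathbb P$, and Lemmas 1–3 apply to it. Under this change:

- $W(\ell)$ is replaced by $W(\ell)-\langle\ell,g\rangle_H$;
- $\rho_\varepsilon(\ell)$ is replaced by $\rho_\varepsilon(\ell)-\langle\ell-u_\varepsilon,g\rangle_H$;
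- $\tau_\varepsilon(\ell)$ remains the same function of $f$.

Limits in probability agree under equivalent measures. Lemma 3 therefore gives

$$\mathbb E^g[W(\ell)\mid\gamma]=m(\ell)+\langle P\ell,g\rangle_H.\tag{14}$$

Let $\Lambda(r)=\log\mathbb E[e^{rW(\ell)}\mid\gamma]$, computed from a regular conditional law. Almost surely, it is finite and smooth on $\mathbb R$. Take $g=r\ell$ in (14). By (F1) and Bayes' formula, the left side is $\Lambda'(r)$. Hence

$$\Lambda'(r)=m(\ell)+r\|P\ell\|_H^2$$

almost surely for all rational $r$, and by continuity for all $r$. Integrating shows that

$$W(\ell)\mid\gamma\sim\mathcal N\big(m(\ell),\|P\ell\|_H^2\big).\tag{15}$$

For $\ell=\sum_ik(\cdot,z_i)\xi_i$, we have $W(\ell)=\sum_i\xi_i^{\mathsf T}(f-f_0)(z_i)$. Apply (15) simultaneously to all such finite sums with rational $z_i$ and $\xi_i$. By continuity of sample paths, all finite-dimensional conditional laws are Gaussian with covariance $k_\gamma$. ∎

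### B.4 Proof of Theorem 2

We show that, on $\mathcal D$ and for every $\ell\in H$,

$$\tau_\varepsilon(\ell)\to\frac12\int_0^T\operatorname{div}u(\gamma(t))\,dt.\tag{16}$$

By independence, $S_\varepsilon$ is block diagonal, with symmetric trace-class blocks $S_{\varepsilon,j}$. On $\mathcal D$, each block converges strongly to the identity unless $k_j\equiv0$. In that case both the block and $u_j$ vanish. In particular, $\Pi[Du]=[Du]$.

Let $J\varphi(t)=\int_0^t\varphi(s)\,ds$, so that $V=J+J[Df]V$. The second summand is trace class. Its contribution to $\tau_\varepsilon(\ell)$ converges to $\operatorname{tr}([Du]J[Df]V)$, which is zero by Lidskii's theorem.

For the first summand, put $a_{\varepsilon,j}(t)=\partial_ju_{\varepsilon,j}(\gamma(t))$. Symmetry of the blocks gives

$$\operatorname{tr}(S_\varepsilon[Du_\varepsilon]J)=\sum_j\operatorname{tr}(S_{\varepsilon,j}\,a_{\varepsilon,j}J)=\frac12\sum_j\operatorname{tr}\big(S_{\varepsilon,j}\,G(a_{\varepsilon,j})\big),$$

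where $G(a)=aJ+J^*a$ has integral kernel $a(\max(t,s))$. For $a\in C^1[0,T]$, this operator is a superposition of rank-one operators:

$$G(a)=a(T)\,1\otimes1-\int_0^Ta'(r)\,1_{[0,r]}\otimes1_{[0,r]}\,dr .$$

It follows that $\|G(a)\|_1\le C_T\|a\|_{C^1}$ and

$$\operatorname{tr}G(a)=Ta(T)-\int_0^Tr\,a'(r)\,dr=\int_0^Ta(r)\,dr.$$

Under Assumption A, $H$ embeds continuously in $C^2$. Thus $a_{\varepsilon,j}\to\partial_ju_j\circ\gamma$ in $C^1[0,T]$, and (F4) yields (16).

Taking $\ell=k(\cdot,z)e_j$, with $e_j$ a coordinate vector, and using Lemmas 1 and 3 proves (i).

For (ii), (F1) and (15) show that the likelihood ratio is

$$\mathbb E\big[e^{W(g)-\|g\|_H^2/2}\mid\gamma\big]=\exp\big(m(g)-\tfrac12\|(I-P)g\|_H^2\big).$$

We have $\rho_\varepsilon(g)=\langle Rg,(K+\varepsilon)^{-1}y\rangle_L$ and $\langle Rg,(K+\varepsilon)^{-1}Rg\rangle_L\to\|(I-P)g\|_H^2$. Lemma 1 and (16) now give (7). ∎

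### B.5 Proof of Theorem 3

(i) Put

$$\hat R_ng=h_n^{-1}\sum_jb_{jn}g(\hat x_{n+j}),\qquad \hat y_n=h_n^{-1}\sum_ja_{jn}\hat x_{n+j}-\hat R_nf_0 .$$

With $\hat A=\sum_nh_n\hat R_n^*\hat R_n$ and $\hat P=\varepsilon(\hat A+\varepsilon)^{-1}$, conditioning on (4) gives

$$\hat\mu=f_0+(\hat A+\varepsilon)^{-1}\sum_nh_n\hat R_n^*\hat y_n,\qquad\hat k(\cdot,z)=\hat Pk(\cdot,z).$$

Let $\omega=h+\Delta/h$, and assume $\omega\le1$. Since $\gamma$ is $C^2$, conditions (3) imply, for $t\in[t_n,t_{n+1}]$,

$$|\hat R_ng-g(\gamma(t))|\le C_f\,\omega\|g\|_H,\qquad|\hat y_n-y(t)|\le C_f\,\omega .$$

Here $C_f$ denotes an almost surely finite constant. The last $M-1$ intervals, which carry no equation, have total length $O(h)$. Hence

$$\|\hat A-A\|+\Big\|\sum_nh_n\hat R_n^*\hat y_n-R^*y\Big\|_H\le C_f\,\omega .$$

The resolvent identity and the bound $\|\mu_\varepsilon-f_0\|_H\le\|y\|_L/(2\sqrt\varepsilon)$ give

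$$\|\hat P-P_\varepsilon\|\le C_f\,\omega\,\varepsilon^{-1},\qquad\|\hat\mu-\mu_\varepsilon\|_H\le C_f\,\omega\,\varepsilon^{-3/2}.$$

Both tend to zero in probability. Thus $\hat k(\cdot,z)\to k_\gamma(\cdot,z)$ in $H$, and hence in $C^1$. The Riemann sum $\hat c(z)$ therefore converges to (5). Theorem 2 completes the proof.

(ii) For each rational $t\in[0,T]$, choose a subsequence of the $s_i$ converging to $t$. The averages of the corresponding observations converge almost surely to $\gamma(t)$. All observations together therefore generate $\sigma(\gamma,\zeta_1,\zeta_2,\dots)$, up to null sets. The noise is independent of $f$, so the posterior given all observations is the law in Theorem 1. Apply martingale convergence to a countable convergence-determining family of bounded continuous functions of $f$. ∎

### B.6 Proof of Theorem 4

(i) If $\gamma$ is injective, universality implies $\mathcal D$. Almost surely $f(x_0)\ne0$. By uniqueness of solutions, injectivity can then fail only if $\gamma$ is periodic with a minimal period $p\le T$. This is impossible for $d=1$, so let $d\ge2$.

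A periodic $\gamma$ is injective on $[0,p)$. By universality, the fields $g\circ\gamma$ are dense in $L^2([0,p];\mathbb R^d)$, so the map $g\mapsto(VRg)(p)$ is onto $\mathbb R^d$. Hence some $g$ in a fixed countable dense subset of $H$ makes $(VRg)(p)$ and $\dot\gamma(p)$ linearly independent.

For this $g$, the map $(t,r)\mapsto\gamma_{f+rg}(t)$ is an immersion at $(p,0)$. Thus $(p,0)$ is an isolated solution of $\gamma_{f+rg}(t)=x_0$. Each line in direction $g$ therefore contains only countably many such fields. By (F2), they form a null set.

(ii) Each $H_j$ is the Sobolev space $H^s(\mathbb R^d)$, with $s=\nu+d/2$ and an equivalent norm. The sample paths are locally Hölder of every order below $\nu$. Hence $\gamma\in C^\beta$ for a noninteger $\beta\in(\nu+\frac12,\nu+1)$. By (i), its image $\Gamma$ is almost surely an embedded arc.

By Theorem 1, it suffices to find $u\in H$ with $u|_\Gamma=0$ and $\int_0^T\operatorname{div}u(\gamma(t))\,dt>0$.

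Choose $i$ with $\dot\gamma_i(T/2)\ne0$, and choose $j\ne i$. In a small ball around $\gamma(T/2)$, the points of $\Gamma$ satisfy $x_j=\phi(x_i)$ for a compactly supported $\phi\in C^\beta(\mathbb R)$. Let $\chi\ge0$ be a smooth function supported in this ball and positive at its center.

Take a Littlewood–Paley decomposition $\phi=\sum_{n\ge0}\phi_n$, for which $\|\phi_n^{(l)}\|_\infty\le C_l2^{n(l-\beta)}$. Let $\chi_n$ be smooth cutoffs that equal one near $\Gamma$, are supported within distance $2^{-n}$ of $\Gamma$, and satisfy $\|D^l\chi_n\|_\infty\le C_l2^{nl}$. Set all components of $u$ to zero except

$$u_j(x)=\chi(x)\Big(x_j-\sum_{n\ge0}\chi_n(x)\phi_n(x_i)\Big).$$

The support of $\chi_n$ has volume $O(2^{-n(d-1)})$. Estimating integer Sobolev norms and interpolating gives

$$\|\chi\chi_n\phi_n\|_{H^s}\le C\,2^{n(s-\beta-(d-1)/2)}=C\,2^{n(\nu+1/2-\beta)}.$$

The series therefore converges in $H^s$, and hence in $C^1$. On $\Gamma$ we have $u_j=0$ and $\partial_ju_j=\chi$, because $\chi_n=1$ nearby and $\phi_n$ does not depend on $x_j$. Thus

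$$\int_0^T\operatorname{div}u(\gamma(t))\,dt=\int_0^T\chi(\gamma(t))\,dt>0.\qquad∎$$
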